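# Distributed root tracking over unbalanced time-varying networks: sharp conditions for Lipschitz and affine dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network of agents has to follow the moving root of a sum of time-varying regression functions, each agent observing only its own function, in noise. The convergence theorem of Fu, Chen and Zhao for this problem needs doubly stochastic weights and a root dynamics that is a translation up to summable terms. We remove both restrictions by means of a new, computationally heavier algorithm. The network is uniformly strongly connected with column stochastic weights, the local functions are locally bounded, and their sum has an unknown Lyapunov function. Under pathwise conditions on the noise and the dynamics, the agents agree exactly after finitely many steps and the tracking error tends to zero.

Two sharp statements follow for sub-Gaussian martingale noise. First, let the root stay at bounded distance from a known path, with a level-set condition on the Lyapunov function. If the dynamics is $(1+\gamma_k)$-Lipschitz and the dynamic noise is at most $\gamma_k$, with $\gamma_k$ nonincreasing, then almost sure tracking can be guaranteed if and only if $\gamma_k\log k\to0$. Second, let the sum function point towards the root at large distances. For affine dynamics with polynomially decaying dynamic noise, tracking can then be guaranteed if and only if the spectral radius is at most one.

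**Keywords:** Distributed algorithm, Dynamic stochastic approximation, Unbalanced network, Expanding truncations

## 1 Introduction

In sensor networks and other multi-agent systems, the quantity of interest is often determined by the data of all agents together. Distributed algorithms compute it through exchanges between neighbors. For static convex optimization this is well understood, even when the links are directed and change with time [1].

When the solution moves, a model of its motion is needed to follow it exactly. Online optimization with a dynamical model gives bounds on the regret [2, 3]. Methods based on an internal model achieve zero asymptotic error from noise-free gradients [4–6].

With noisy observations the natural formulation is root tracking, which goes back to Dupač [7] and was extended in [8, 9]. Ruppert [10] obtained almost sure tracking of a root that is an unknown function of known covariates. Belitser and Serra [11] gave error bounds under a strong monotonicity condition. These results are centralized. For networks, Lei and Chen [12] treated a fixed root, using expanding truncations to avoid growth conditions on the functions.

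The closest work is that of Fu, Chen and Zhao [13], who extended [12] to a root obeying $\theta_{k+1}=g_k(\theta_k)+\xi_{k+1}$ with known maps $g_k$. Their Theorem 1 gives consensus and convergence for doubly stochastic weights and equicontinuous local functions, provided that
$$\|g_k(x)-g_k(\theta_k)-(x-\theta_k)\|\le\gamma_k\|x-\theta_k\|,\qquad \sum_k(\gamma_k+\|\xi_k\|)<\infty. \tag{1}$$
Under (1), the root differs from a known path by a convergent sequence. This excludes rotations, and it excludes the constant velocity target simulated in [13]. That paper ends by asking for weaker conditions on the dynamics and for a treatment of unbalanced networks.

We address both questions. First, we give an algorithm for column stochastic networks and prove its convergence under conditions that do not compare $g_k$ with a translation (Theorem 1). It covers the setting of [13] and needs no continuity of the local functions (Corollary 1). Second, we treat sub-Gaussian noise and roots at bounded distance from a known path, under the Lyapunov condition of [13]. Here (1) can be replaced by a Lipschitz constant $1+o(1/\log k)$ and dynamic noise $o(1/\log k)$, and no algorithm can relax either order (Theorem 2). Third, for the same observation noise and polynomially decaying $\xi_k$, we cover a class of polynomially unstable dynamics, with a condition at infinity when the root may escape (Theorem 3). This class contains nonlinear twist maps and all affine maps of spectral radius at most one. Finally, we apply the results to the target model of [13], for which the recursion used there can fail for every choice of step-sizes.

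Several ingredients are borrowed. Choosing a point at which a mixture of tests cannot gain is the principle of defensive forecasting [14], and our weight update has the product form of [15]. Grids of orbits renewed from period to period appear in [16]. Averaging is done by push-sum [1, 17]. Returning to every parameter value infinitely often is a device from universal adaptive control [18]. The scale $1/\log k$ is familiar as a step-size condition under sub-Gaussian noise [19]. Our negative results are related to those of Lalley and Nobel [20], where homoclinic orbits prevent the removal of Gaussian noise.

Section 2 states the problem and the algorithm, and Section 3 the assumptions and results. Auxiliary lemmas are collected in Section 4 and the proofs are completed in Section 5. Section 6 treats target tracking, and Section 7 concludes.

## 2 Problem formulation and distributed root-tracking algorithm

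### 2.1 Problem formulation

The agents $\mathcal V=\{1,\dots,N\}$ communicate at time $k\ge1$ over a digraph $\mathcal G(k)$ containing all self-loops. Agent $i$ hears the agents in $N_i(k)$. The matrix $W(k)=[w_{ij}(k)]$ has $w_{ij}(k)>0$ for $j\in N_i(k)$ and $w_{ij}(k)=0$ otherwise.

Agent $i$ has an unknown function $f_{i,k}:\mathbb R^l\to\mathbb R^l$. The global function and its root satisfy
$$f_k=\frac1N\sum_{i=1}^Nf_{i,k},\qquad f_k(\theta_k)=0,\qquad \theta_{k+1}=g_k(\theta_k)+\xi_{k+1}. \tag{2}$$
All agents know the maps $g_k$ and a reference path $\{x_k^*\}$, for example a constant or an orbit of the maps. Put $g_{k,t}=g_{k-1}\circ\dots\circ g_t$, with $g_{t,t}$ the identity.

At time $k$, agent $i$ forms an estimate $x_{i,k}$, observes
$$O_{i,k}=f_{i,k}(x_{i,k})+\epsilon_{i,k}, \tag{3}$$
and exchanges one message with its neighbors. The aim is $x_{i,k}-\theta_k\to0$ for all $i$. We write $F_k(x)=\max_i\|f_{i,k}(x)\|$ and $\bar\epsilon_k=N^{-1}\sum_i\epsilon_{i,k}$.

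### 2.2 Algorithm

**Schedule.** Time is divided into epochs $E_n=[t_n,t_{n+1})$, with $t_1=1$. Epoch $n$ has an integer parameter $m_n\ge2$ and consists of $L_n=m_n^4$ rounds. Rounds are numbered consecutively through all epochs. Round $s$ is an observation interval $I_s$ of $b_s$ steps followed by a communication interval of $2\tau_s$ steps, where $\tau_s=\lceil\sqrt{b_s}\rceil$.

Weights $\alpha_k\ge0$ are given. They sum to one on each $I_s$ and vanish on communication intervals. For a sequence $e=\{e_k\}$ define the subadditive quantity
$$|e|_n=\frac1{L_n}\sum_{k\in E_n}\alpha_k\min\{1,\|e_k\|\}.$$

**Truncation bounds.** In *mode I*, $\{M_\sigma\}_{\sigma\ge0}$ is the sequence $1,\ 1,2,\ 1,2,3,\dots$, in which every positive integer occurs infinitely often. In *mode II*, $M_\sigma\equiv\infty$.

**Library.** Let $\mathcal P$ be a countable set of compactly supported $C^1$ functions on $\mathbb R^l$ that can approximate any $C^1$ function, together with its gradient, uniformly on any ball. Rational polynomials multiplied by a sequence of cutoffs will do. Put $t_+=\max\{t,0\}$ and $\phi(t)=\sqrt{1+t_+^2}-1$. Let $V_1,V_2,\dots$ enumerate the functions
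$$V(e)=\Lambda^{-1}\Big\{\psi(e)_+^2+K\phi\big(\sqrt{e^TSe}-J\big)\Big\}. \tag{4}$$
Here $\psi\in\mathcal P$ with $\psi(0)\le0$, $S$ is a rational positive definite matrix, $J$ and $K$ are positive integers, and $\Lambda$ makes $\sup\|\nabla V\|=1$. Each $V_j$ is $C^1$ and nonnegative, vanishes at $0$, and tends to infinity with $\|e\|$.

**Tests.** Every agent performs the same operations, so we omit the agent index. At the start of epoch $n$ an agent holds a truncation number $\sigma$ and a predicted path $\{z_k,k\in E_n\}$. Initially $\sigma=0$ and $z_k=x_k^*$. Write $m=m_n$, and call $M=M_\sigma$ the *radius* of the epoch. Form the grid
$$\mathcal Y_n=\{x^*_{t_n}+2^{-m}u:\ u\in\mathbb Z^l,\ \|u\|_\infty\le4^m\}.$$
The set $\mathcal H_n$ consists of the following tests, with $1\le j\le m$ and $y\in\mathcal Y_n$.

| Test $h$ | Center $\zeta_{h,k}$ | Rate $\mu_h$ | Initial weight $p_h$ |
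|---|---|---|---|
| $(j,\circ)$ | $z_k$ | $1$ | $2^{-j-1}$ |
| $(j,y)$ | $g_{k,t_n}(y)$ | $1/m$ | $1/(2m\,\#\mathcal Y_n)$ |

For a test with first index $j$, put $\Phi_{h,k}(x)=V_j(x-\zeta_{h,k})$. Steps 1–3 are carried out in each round $s$, and Step 4 once per epoch.

*Step 1.* For $k\in I_s$, the estimate $x_k$ is the lexicographically smallest minimizer of
$$U_k(x)=\sum_{h\in\mathcal H_n}\mu_hp_h\Phi_{h,k}(x)\quad\text{over}\quad\|x-x_k^*\|\le M. \tag{5}$$
Let $\chi_k=1$ if $\|x_k-x_k^*\|=M$ and $\chi_k=0$ otherwise. Put
$$u_{h,k}=(1-\chi_k)\nabla\Phi_{h,k}(x_k),\qquad \beta_s=\sum_{k\in I_s}\alpha_k\chi_k .$$
On the communication interval the estimate is $x_k=z_k$.

*Step 2.* Agent $i$ starts from the vector $\pi_i=(1,(O_{i,k})_{k\in I_s})$. For $\tau_s$ steps the agents iterate $\pi_i\leftarrow\sum_jw_{ij}\pi_j$ with the current weights. Each agent then divides its vector by the first entry. For $\tau_s$ further steps, it replaces its vector by the coordinatewise maximum over its neighbors. Denote the result by $(1,(\hat O_k)_{k\in I_s})$.

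*Step 3.* Compute the scores
$$G_h=\sum_{k\in I_s}\alpha_k\Big\{-u_{h,k}^T\hat O_k+\chi_k\big(\Phi_{h,k}(x_k)-\Phi_{h,k}(x_k^*)\big)\Big\}, \tag{6}$$
and replace each $p_h$ by
$$p_h^+=p_h\,(1+\mu_hG_h/Z_s),\qquad Z_s=2+2\max_{h'}|G_{h'}|. \tag{7}$$

*Step 4.* After the last observation interval, let $\hat y_n$ be the first point of $\mathcal Y_n$, in a fixed order, that minimizes $|x-g_{\cdot,t_n}(y)|_n$. The agent proposes $(\sigma,\hat y_n)$ if
$$\sum_{s\text{ in epoch }n}\beta_s\le m^3\quad\text{and}\quad\max_{k\in E_{n+1}}\|g_{k,t_n}(\hat y_n)-x_k^*\|\le M-1. \tag{8}$$
Otherwise it *truncates* and proposes $(\sigma+1,\circ)$. In each of the last $\tau_s$ steps of the epoch, it adopts the largest proposal among its neighbors, in a fixed total order that compares first entries first.

The first entry of the final proposal is the new $\sigma$. The new predicted path is $z_k=g_{k,t_n}(y)$ if the second entry is $y$, and $z_k=x_k^*$ if it is $\circ$. Thus in every epoch
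$$\|z_k-x_k^*\|\le M_\sigma-1 . \tag{9}$$

The idea is as follows. A test asserts that the root follows its center and that $V_j$ is a Lyapunov function. The choice (5) prevents the total weight from growing, while a correct test gains weight whenever the estimate is far from the root. So the estimate is near the root most of the time, and Step 4 yields an accurate prediction. The tests $(j,\circ)$ have the larger rate and then hold every estimate near that prediction.

**Remark 1** The algorithm costs much more than that of [13]. It keeps $e^{O(m_n)}$ weights, sends messages of size $O(lb_s)$, and minimizes a possibly nonconvex function in $\mathbb R^l$. Our purpose is to determine which roots can be tracked. The agents must know which mode applies, but they need not know $N$, the Lyapunov function, or the constants in the assumptions below.

## 3 Assumptions and convergence results

### 3.1 Assumptions

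**A1** $m_n\to\infty$, and $b_s\ge L_n$ for every round $s$ of epoch $n$.

**A2** There is a $C^1$ function $v$, with $v(0)=0$ and $v(e)>0$ for $e\ne0$, such that for all $0<r_1<r_2<\infty$
$$\sup_k\ \sup_{r_1\le\|e\|\le r_2}f_k(\theta_k+e)^T\nabla v(e)<0. \tag{10}$$
In addition one of the following holds, and the algorithm runs in the corresponding mode.

(I) There are $r>\eta\ge0$ such that $\|\theta_k-x_k^*\|\le\eta$ for all large $k$, and $\max_{\|e\|\le\eta}v(e)<\min_{\|e\|=r}v(e)$.

(II) There are a positive definite matrix $P$ and constants $c_0,R_0>0$ such that
$$f_k(\theta_k+e)^TPe\le-c_0\|e\|\big(1+F_k(\theta_k+e)\big)\quad\text{for all }k\text{ and }\|e\|\ge R_0. \tag{11}$$

**A3** $\sup_k\sup_{\|e\|\le R}F_k(\theta_k+e)<\infty$ for every finite $R$.

**A4** Each $W(k)$ is column stochastic, and its positive entries are at least a fixed $\kappa\in(0,1)$. For some $B$, the union of any $B$ consecutive graphs is strongly connected.

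**A5** There are numbers $\nu_s\to0$ such that, for all large $n$, all rounds $s$ of epoch $n$ and all $h\in\mathcal H_n$,
$$\Big|\sum_{k\in I_s}\alpha_ku_{h,k}^T\bar\epsilon_k\Big|\le\nu_s\Big(\sum_{k\in I_s}\alpha_k\|u_{h,k}\|+\frac1{L_n}\Big),\qquad\sum_{k\in I_s}\alpha_k\max_i\|\epsilon_{i,k}\|\le b_s .$$
Here $u_{h,k}$ is computed by agent 1.

**A6** For every sequence $\{y_n\}$, the differences $e^n_k=g_{k,t_n}(y_n)-g_{k,t_n}(\theta_{t_n})$ satisfy:

a) if $\|y_n-\theta_{t_n}\|=O(2^{-m_n})$, then $\max_{k\in E_n}\|e_k^n\|\to0$;

b) if $|e^n|_n\to0$, then $\max_{k\in E_{n+1}}\|e_k^n\|\to0$.

**A7** $\max_{k\in E_n\cup E_{n+1}}\|\theta_k-g_{k,t_n}(\theta_{t_n})\|\to0$, and $\|\theta_{t_n}-x^*_{t_n}\|\le2^{m_n}$ for all large $n$.

When $x_k^*$ is an orbit, A2(I) is Assumption A2 of [13] together with the bound proved in its Lemma 1. (The level condition is printed there with a supremum over the sphere, but the proof uses the infimum.) A2(II) allows the root to run away from the reference path. A3 omits the equicontinuity required in [13], and A4 omits row stochasticity. The second part of A7 is automatic in mode I.

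A5–A7 are pathwise conditions, which we verify in three situations. Two of them use the following noise model.

**S** The roots, the graphs, the weights and the Borel functions $f_{i,k}$ are deterministic. The noise is adapted to a filtration $\{\mathcal F_k\}$, and for some $\varsigma>0$
$$E[\exp(u^T\epsilon_{i,k})\mid\mathcal F_{k-1}]\le\exp(\varsigma^2\|u\|^2/2)\quad\text{for all }i,k,u .$$

Random roots and graphs that are independent of the noise are covered by conditioning.

### 3.2 Main results

**Theorem 1** *On every sample path on which A1–A7 hold:*

*i) only finitely many truncations occur;*

*ii) $x_{1,k}=\dots=x_{N,k}$ for all large $k$;*

*iii) $x_{i,k}-\theta_k\to0$ for all $i\in\mathcal V$.*

The first consequence concerns the setting of [13].

**Corollary 1** *Let $x^*_{k+1}=g_k(x_k^*)$, and assume A2(I), A3, A4 and (1). Let $a_k>0$, $a_k\to0$, $\sum a_k=\infty$, and suppose that for each $i$*
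$$\lim_{T\to0}\limsup_{k\to\infty}\frac1T\max\Big\{\Big\|\sum_{j=k}^{k'}a_j\epsilon_{i,j}\Big\|:\ \sum_{j=k}^{k'}a_j\le T\Big\}=0. \tag{12}$$
*Run the algorithm with the maps $x\mapsto x+x^*_{k+1}-x^*_k$ in place of $g_k$. For a schedule depending only on $\{a_k\}$, the conclusions of Theorem 1 hold.*

In [13], (12) is imposed along convergent subsequences of the errors. Whenever that theorem applies, the whole error sequence converges, so the condition amounts to (12). If the noise depends on the observation points, (12) refers to the noise met by the present algorithm.

In the negative statements below, an *algorithm* is any measurable, possibly randomized rule that knows the maps $g_k$. It chooses each observation point from earlier observations, and estimates $\theta_k$ from the observations up to and including time $k$. It *fails* if its error does not tend to zero. The *Gaussian model* has $N=1$, $f_k(x)=\theta_k-x$ and i.i.d. standard normal noise. This model satisfies A2(II), A3, A4 and S. When $\{\theta_k\}$ is bounded, it also satisfies A2(I) with $x_k^*=0$.

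**Theorem 2** *Let $\{\gamma_k\}$ be positive and nonincreasing, and consider the conditions*
$$\|g_k(x)-g_k(y)\|\le(1+\gamma_k)\|x-y\|,\qquad\|\xi_{k+1}\|\le\gamma_k. \tag{13}$$

*i) Suppose $\gamma_k\log k\to0$. There is a schedule, depending only on $\{\gamma_k\}$, for which A2(I), A3, A4, S and (13) imply the conclusions of Theorem 1 almost surely.*

*ii) Suppose $\gamma_k\log k\not\to0$. There are maps $g_k:\mathbb R\to\mathbb R$ satisfying (13) such that, in the Gaussian model, every algorithm fails almost surely for some bounded root sequence with $\xi_k\equiv0$. If instead $g_k(x)=x$, every algorithm fails almost surely for some bounded root sequence with $|\xi_{k+1}|\le\gamma_k$.*

The next result allows orbits to separate polynomially. We say that the dynamics has *finite order* if there are an integer $d\ge1$ and constants $C,C_1,C_2,\dots$ such that every difference of orbits $e_k=g_{k,t}(y)-g_{k,t}(y')$ satisfies
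$$\|e_k\|\le C(1+k-t)^d\|e_t\|,\qquad k\ge t, \tag{14}$$
$$\|e_k\|\le C_J\max_{J\le j<J+d}\|e_{k-jq}\|. \tag{15}$$
Here (15) is required for all positive integers $J,q$ with $k-(J+d-1)q\ge t$.

**Theorem 3** *i) Assume A2–A4 and S, and in mode II take $x_k^*=g_{k,1}(0)$. Let the dynamics have finite order, and let $\|\xi_k\|=O(k^{-a})$ for some $a>0$. For one fixed schedule, independent of the problem, the conclusions of Theorem 1 hold almost surely.*

*ii) The maps $g_k(x)=Ax+w_k$ have finite order if the spectral radius of $A$ is at most one. So do the twist maps $g_k(x)=e^{\mathrm i\Omega(|x|)}x$ of $\mathbb C=\mathbb R^2$, if the real function $\Omega$ is Lipschitz and constant for large arguments.*

*iii) Let $g_k(x)=Ax+w_k$ with spectral radius greater than one, and let $\xi_k\equiv0$. In the Gaussian model every algorithm fails almost surely for Lebesgue almost every $\theta_1$.*

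## 4 Auxiliary lemmas

From now on $C$ denotes a constant that may change from line to line but does not depend on $n$, $s$ or $k$.

**Lemma 1** *Assume A1 and A4. In all late epochs the agents have the same $\sigma$, $z_k$, $p_h$, $x_k$ and $\hat O_k$. Moreover, for $k\in I_s$,*
$$\|\hat O_k-f_k(x_k)-\bar\epsilon_k\|\le b_s^{-3}\big(F_k(x_k)+\max_i\|\epsilon_{i,k}\|\big). \tag{16}$$

*Proof* Put $D=NB$. The set of agents reached from a given agent grows every $B$ steps until it equals $\mathcal V$. Hence taking maxima over neighbors gives exact agreement within $D$ steps. Also, every product of $D$ consecutive matrices $W(k)$ has entries at least $\kappa^D$. Such a product contracts the $\ell^1$ norm of zero-sum vectors by the factor $1-\kappa^D$.

Let $\Psi$ be a product of $\tau\ge D$ consecutive matrices. Then $(\Psi\mathbf 1)_i\ge\kappa^D$. For $o\in\mathbb R^N$ with mean $\bar o$ it follows that
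$$\Big|\frac{(\Psi o)_i}{(\Psi\mathbf 1)_i}-\bar o\Big|=\frac{|(\Psi(o-\bar o\mathbf 1))_i|}{(\Psi\mathbf 1)_i}\le2N\kappa^{-D}(1-\kappa^D)^{\lfloor\tau/D\rfloor}\max_j|o_j| .$$
The maximum over $i$ of these ratios obeys the same bound. For $\tau=\tau_s\ge\sqrt{b_s}\to\infty$, the coefficient is $o(b_s^{-3})$.

At the end of a late epoch all agents adopt the same proposal, so they enter the next epoch in the same state. By induction over its rounds, they have the same $x_k$, $\hat O_k$ and weights. The average observation is then $f_k(x_k)+\bar\epsilon_k$, and (16) follows. ∎

**Lemma 2** *The weights are positive, and $\sum_hp_h\le1$ at all times.*

*Proof* The initial sum is at most one, and $|\mu_hG_h/Z_s|\le1/2$. If $\chi_k=0$, then $x_k$ is an interior minimizer, so $\sum_h\mu_hp_hu_{h,k}=\nabla U_k(x_k)=0$. If $\chi_k=1$, all $u_{h,k}$ vanish. Hence
$$\sum_h\mu_hp_hG_h=\sum_{k\in I_s}\alpha_k\chi_k\big(U_k(x_k)-U_k(x_k^*)\big)\le0,$$
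and (7) does not increase the sum. ∎

The library contains Lyapunov functions that tolerate a small error in their center.

**Lemma 3** *Assume A2 and A3, and let $\delta\in(0,1)$. Let $R>r+1$ be finite in mode I, and let $R=\infty$ in mode II. There are $V$ in the library, $c>0$ and $\rho\in(0,\delta)$ such that, whenever $\|e\|\le R$ and $\|x-\theta_k-e\|\le\rho$:*

*a) $-\nabla V(e)^Tf_k(x)\ge c\|\nabla V(e)\|(1+F_k(x))$;*

*b) $\|\nabla V(e)\|\ge c$ and $V(e)\ge c\|e\|$ if $\|e\|\ge\delta$;*

*c) in mode I, $V(e)-V(e')\ge c$ if $\|e\|\ge r$ and $\|e'\|\le\eta+\rho$.*

*Proof* The factor $\Lambda$ in (4) only changes $c$, so we ignore it.

*Construction on a ball.* Fix a finite $R'\ge1$, and define $\lambda>0$ by $2\lambda=\min\{v(e):\delta\le\|e\|\le R'\}$. Choose $\delta'\in(0,\delta)$ with $v(e)\le\lambda/2$ for $\|e\|\le\delta'$. Apply (10) with the radii $\delta'/2$ and $R'+1$, and use A3 and the uniform continuity of $\nabla v$ on balls. This gives $c'>0$ such that, if $\rho$ is small and $\psi\in\mathcal P$ is close enough to $v-\lambda$ in $C^1$ on the ball of radius $R'$, then

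- $\psi(e)<0$ for $\|e\|\le\delta'$;
- $\psi(e)\ge\lambda/2$ for $\delta\le\|e\|\le R'$;
- $-\nabla\psi(e)^Tf_k(x)\ge c'$ for $\delta'\le\|e\|\le R'$.

On this ball $F_k(x)$ and $\nabla\psi(e)$ are bounded. The third property therefore also bounds $\|\nabla\psi(e)\|$ from below. Since $V^0=\psi_+^2$ has gradient $2\psi_+\nabla\psi$, it satisfies a) and b) for $\|e\|\le R'$.

*Mode I.* We may assume $\delta<r$. Put $\lambda_1=\max_{\|e\|\le\eta}v$ and $\lambda_2=\min_{\|e\|=r}v$. Take a nondecreasing $C^1$ function $\vartheta$ that vanishes on $(-\infty,\lambda_1]$ and equals $\lambda_2$ on $[(\lambda_1+\lambda_2)/2,\infty)$. Replace $v$ by $v+\vartheta(v)$ for $\|e\|\le r$, and by $v+\lambda_2$ for $\|e\|>r$.

The new function is $C^1$. Its gradient is $\nabla v$ times a factor at least one, so (10) is preserved. It is at most $\lambda_1$ for $\|e\|\le\eta$ and at least $\lambda_2$ for all $\|e\|\ge r$.

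Apply the construction to this function with $R'=R$. For small $\rho$ and a close approximation, $\psi(e)-\psi(e')\ge(\lambda_2-\lambda_1)/2$ for the pairs in c). Since also $\psi(e)\ge\lambda/2$, $V^0$ satisfies c). Finally take $S=I$, $K=1$ and $J>R$, so that the second term of (4) vanishes on the ball.

*Mode II.* Take a rational $S$ close to $P$ and write $\|e\|_S=\sqrt{e^TSe}$. By (11) and $\|f_k\|\le F_k$, there are $c''>0$ and $R_1$ such that
$$-f_k(x)^T\nabla\|e\|_S\ge c''(1+F_k(x))\quad\text{if }\|e\|\ge R_1,\ \|x-\theta_k-e\|\le1 .$$
Choose $J$ so that $\|e\|_S\ge J$ implies $\|e\|\ge R_1$. Since $\nabla\|e\|_S$ is bounded, $V^1(e)=\phi(\|e\|_S-J)$ satisfies a) everywhere. Choose $R'\ge1$ so that $\|e\|\ge R'$ implies $\|e\|_S\ge J+1$. Construct $V^0$ for this $R'$ and put $V=V^0+KV^1$.

For $\|e\|\le R'$, both terms satisfy a), hence so does $V$. Moreover
$$\|\nabla V\|(1+F_k)\ge-\nabla V^Tf_k\ge c\|\nabla V^0\|(1+F_k),$$
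and $V\ge V^0$, so b) holds there.

For $\|e\|\ge R'$ we have $\phi'(\|e\|_S-J)\ge1/2$. So for large $K$,
$$-\nabla V^Tf_k\ge\big(Kc''/2-\sup\|\nabla V^0\|\big)(1+F_k)\ge1+F_k .$$
As $\nabla V$ is bounded and $V^1$ is positive with linear growth there, a) and b) follow. ∎

## 5 Proofs of the main results

### 5.1 Proof of Theorem 1

Assume A1–A7. By Lemma 1 we may restrict attention to epochs in which all agents coincide.

Fix $\delta\in(0,1)$ and a possible radius $M$. Let $V_j$, $c$ and $\rho$ be given by Lemma 3, with $R=M+\eta+r+1$ in mode I. Constants may depend on $\delta$ and $M$. Call $M$ *safe* if $M=\infty$ or $M\ge r+\eta+1$. Call a test $h\in\mathcal H_n$ *correct* if its first index is $j$ and $\|\zeta_{h,k}-\theta_k\|\le\rho$ for all $k\in E_n$.

**Lemma 4** *There are constants $c_1>0$ and $c_2$, with $c_2>0$ if $M$ is safe, such that the following holds. In every late epoch of radius $M$, for every correct test $h$ and every round $s$,*
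$$\log\frac{p_h^+}{p_h}\ge\mu_h\Big(c_1q_s+c_2\beta_s-\frac1{L_n}\Big),\qquad q_s=\sum_{k\in I_s}\alpha_k(1-\chi_k)\,\mathbb I_{[\|x_k-\zeta_{h,k}\|\ge\delta]}. \tag{17}$$

*Proof* All sums are over $k\in I_s$. Put $Q_s=\sum\alpha_k\|u_{h,k}\|(1+F_k(x_k))$. Lemma 3 applies with $x=x_k$ and $e=x_k-\zeta_{h,k}$, since $\|e\|\le M+\eta+\rho$ in mode I. By Lemma 3 a), A5, (16) and $\|u_{h,k}\|\le1$,
$$-\sum\alpha_ku_{h,k}^T\hat O_k\ge(c-\nu_s-b_s^{-3})Q_s-\frac{\nu_s}{L_n}-b_s^{-2}\ge\frac c2Q_s-\frac1{L_n}.$$

Times with $\chi_k=1$ occur only in mode I. At such times $\Phi_{h,k}(x_k)-\Phi_{h,k}(x_k^*)\ge-M$. If $M$ is safe, this difference is at least $c$ by Lemma 3 c), because $\|x_k-\zeta_{h,k}\|\ge M-\eta-\rho\ge r$. Hence $G_h\ge G'-G''$, where
$$(G',G'')=\begin{cases}\big(\tfrac c2Q_s+c\beta_s,\ 1/L_n\big)&\text{if }M\text{ is safe},\\ \big(\tfrac c2Q_s,\ 1/L_n+M\beta_s\big)&\text{otherwise.}\end{cases}$$

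Applying A5 and (16) to all tests gives $Z_s\le C(1+\sum\alpha_kF_k(x_k))$. In mode I this is bounded, by A3. In mode II, $F_k(x_k)\le C$ when $\|x_k-\zeta_{h,k}\|<\delta$, and $\|u_{h,k}\|\ge c$ otherwise. So in both modes $2\le Z_s\le C(1+Q_s)$.

For $|t|\le1/2$ we have $\log(1+t)\ge\min\{t/2,2t\}$. Therefore
$$\log\frac{p_h^+}{p_h}\ge\mu_h\Big(\frac{G'}{2Z_s}-G''\Big).$$
By Lemma 3 b), $Q_s\ge cq_s$. Since $q_s\le1$, this gives $Q_s/(1+Q_s)\ge cq_s/(1+c)$. Finally, $\beta_s=0$ in mode II and $Z_s$ is bounded in mode I. This proves (17). ∎

**Lemma 5** *Fix a radius $M$.*

*i) If $M$ is safe, then $\sum_s\beta_s\le m_n^3$ in every late epoch of radius $M$.*

*ii) Along the epochs of radius $M$ with $\sum_s\beta_s\le m_n^3$,*
$$\max_{k\in E_{n+1}}\|g_{k,t_n}(\hat y_n)-\theta_k\|\to0 .$$

*Proof* Let $y_n$ be a point of $\mathcal Y_n$ nearest to $\theta_{t_n}$. By A7, $\|y_n-\theta_{t_n}\|\le\sqrt l\,2^{-m_n}$ for large $n$. By A6 a) and A7,
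$$\max_{k\in E_n}\|g_{k,t_n}(y_n)-\theta_k\|\to0.$$
So $(j,y_n)$ is a correct test for large $n$. Sum (17) over the epoch. The final weight is at most one by Lemma 2, so
$$c_1\sum_sq_s+c_2\sum_s\beta_s\le1+m_n\log(2m_n\,\#\mathcal Y_n)\le Cm_n^2. \tag{18}$$
This proves i).

In the epochs of ii), (18) gives $\sum_s(q_s+\beta_s)\le Cm_n^3$. As $L_n=m_n^4$, we get $|x-\theta|_n\le\delta+\rho+C/m_n$. Since $\rho<\delta$ and $\delta$ is arbitrary, $|x-\theta|_n\to0$ along these epochs. The choice of $\hat y_n$ yields
$$|g_{\cdot,t_n}(\hat y_n)-\theta|_n\le2|x-\theta|_n+|g_{\cdot,t_n}(y_n)-\theta|_n\to0 .$$
Now apply A7 and A6 b) to the sequence that equals $\hat y_n$ in these epochs and $\theta_{t_n}$ in all others. ∎

*Proof of Theorem 1* Assertion ii) is contained in Lemma 1.

There are no truncations in mode II. Suppose there are infinitely many in mode I, and fix a safe integer $M$. In late epochs $\sigma$ grows in steps of one, and $M$ occurs infinitely often in $\{M_\sigma\}$. So arbitrarily late epochs of radius $M$ end with a truncation.

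By Lemma 5 i), the first inequality of (8) holds in all late epochs of radius $M$. By Lemma 5 ii), so does the second, because its left side is at most $\eta+o(1)$ while $M-1\ge\eta+r$. This contradiction proves i).

Now let $M$ be the final radius, safe or not. Then (8) holds in all late epochs, and Lemma 5 ii) gives $z_k-\theta_k\to0$. Fix $\delta$, with the corresponding $j$, $c$ and $\rho$. The test $h=(j,\circ)$ is correct in all late epochs. Put $p_*=2^{-j-1}\exp(-1)$ and consider a late epoch with $m_n>1/(cp_*)$.

Suppose that $p_h\ge p_*$ at the start of round $s$, and let $k\in I_s$. By (9), $z_k$ is feasible in (5). The functions $\Phi_{h',k}$ with $h'=(j',\circ)$ are nonnegative and vanish at $z_k$. By Lemma 2, the rest of $U_k$ is Lipschitz with constant $1/m_n$. Hence
$$0\ge U_k(x_k)-U_k(z_k)\ge p_*V_j(x_k-z_k)-\frac{\|x_k-z_k\|}{m_n}.$$
By Lemma 3 b), this forces $\|x_k-z_k\|<\delta$. Then (9) gives $\chi_k=0$, so $\beta_s=0$. By (17), $\log p_h$ falls by at most $1/L_n$ in this round.

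The epoch has $L_n$ rounds and starts with $p_h=2^{-j-1}$. By induction, $p_h\ge p_*$ throughout, and $\|x_k-z_k\|<\delta$ on every observation interval. On communication intervals $x_k=z_k$. Thus $\limsup_k\|x_k-\theta_k\|\le\delta$ for every $\delta\in(0,1)$, which is iii). ∎

### 5.2 Verification of the assumptions

*Proof of Corollary 1* For the translations, A6 is immediate. The new dynamic noise is the increment of $\theta_k-x_k^*$. By (1), its norm is at most $\gamma_k\eta+\|\xi_{k+1}\|$ for large $k$. It is therefore summable, and A7 holds for any schedule with $m_n\to\infty$.

Take $m_n=n+1$. Take $b_s\ge L_n$ so large that $\bar a_s=\sum_{k\in I_s}a_k\ge1$, and put $\alpha_k=a_k/\bar a_s$.

Given $\nu\in(0,1)$, (12) provides $T\le1$ such that $\|\sum a_k\epsilon_{i,k}\|\le\nu T$ over every late interval with $\sum a_k\le T$. A late $I_s$ splits into at most $2\bar a_s/T+1$ such intervals. Hence $\|\sum_{k\in I_s}\alpha_k\epsilon_{i,k}\|\le3\nu$. Intervals with a single element give $\alpha_k\|\epsilon_{i,k}\|\le1$, which implies the second part of A5.

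For translations, each $\zeta_{h,k}-x_k^*$ is constant within an epoch. So $x_k-x_k^*$ and $u_{h,k}$ are constant on $I_s$. Since $\nu$ is arbitrary, the first part of A5 follows. ∎

For Theorems 2 and 3 we use, in epoch $n$,
$$b_s=m_n^6\lceil\log(t_n+2)\rceil,\qquad\alpha_k=1/b_s\quad(k\in I_s). \tag{19}$$
The length $T_n=t_{n+1}-t_n$ is then at most $4m_n^{10}\log(t_n+2)$.

**Lemma 6** *If S and (19) hold and $m_n\to\infty$, then A5 holds almost surely.*

*Proof* By convexity, $\bar\epsilon_k$ satisfies the bound in S. The vectors $u_{h,k}$ are $\mathcal F_{k-1}$-measurable and have norm at most one. Fix $\nu>0$. For either sign, the variable
$$\exp\Big\{\frac{2\nu}{\varsigma^2}\sum_{k\in I_s}\big(\pm u_{h,k}^T\bar\epsilon_k-\nu\|u_{h,k}\|^2\big)\Big\}$$
has mean at most one. By Markov's inequality, the first inequality of A5, with $\nu$ in place of $\nu_s$, fails with probability at most
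$$2\exp\{-2\nu^2b_s/(\varsigma^2L_n)\}\le2(t_n+2)^{-2\nu^2m_n^2/\varsigma^2}.$$
Epoch $n$ contains at most $e^{Cm_n}$ pairs $(h,s)$, and $t_n\ge n$. So the total failure probability in a late epoch is at most $n^{-2}$. Apply the Borel–Cantelli lemma for $\nu=1,1/2,1/3,\dots$.

S also implies $\|\epsilon_{i,k}\|^2=O(\log k)$ almost surely. Since $\log k=O(b_s)$ for $k\in I_s$, the second inequality of A5 follows. ∎

*Proof of Theorem 2 i)* Put $\varpi_t=\sup_{k\ge t}\gamma_k\log(k+2)$, which tends to zero. Use (19) with $m_n=2+\lfloor\varpi_{t_n}^{-1/11}\rfloor$. Then A1 holds, A5 holds by Lemma 6, and
$$\sum_{k\in E_n}\gamma_k\le T_n\gamma_{t_n}\le4m_n^{10}\varpi_{t_n}\to0 .$$
So for large $n$, every $g_{k,t}$ with $t_n\le t\le k<t_{n+2}$ is 2-Lipschitz. This gives A6 a). It also gives A6 b), because $|e^n|_n\to0$ implies $\min_{k\in E_n}\|e_k^n\|\to0$. Finally, A7 follows from $\|\xi_{k+1}\|\le\gamma_k$ and the identity
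$$\theta_k-g_{k,t}(\theta_t)=\sum_{i=t+1}^k\big(g_{k,i}(\theta_i)-g_{k,i}(\theta_i-\xi_i)\big). \tag{20}$$
Theorem 1 now applies. ∎

*Proof of Theorem 3 i)* Use (19) with $m_n=2+\lfloor\log^2t_n\rfloor$. Then A1 and A5 hold, $T_n\sim\log^{21}t_n$, and $T_{n+1}\le2T_n$ for large $n$. Since $T_n^d2^{-m_n}\to0$, (14) gives A6 a).

By (14) and (20), the maximum in A7 is $O(T_n^{d+1}t_n^{-a})$, which tends to zero. In mode II, the same two relations show that $\|\theta_k-x_k^*\|$ grows at most polynomially. So A7 holds.

For A6 b), let $|e^n|_n\to0$ and fix $\delta\in(0,1)$. Call a time $k\in E_n$ bad if $\|e_k^n\|>\delta$. Communication occupies a vanishing fraction of the epoch, so there are $o(T_n)$ bad times.

Let $k\in E_{n+1}$, and put $H=k-t_n\in[T_n,3T_n)$ and $J=6d$. For each integer $q$ with
$$\frac{H-T_n}{J}<q\le\frac H{J+d},$$
all the times $k-jq$, $J\le j<J+d$, lie in $E_n$. This range for $q$ has length at least $T_n/J-3dT_n/J^2=T_n/(2J)$. A bad time rules out at most $d$ values of $q$. So for large $n$, uniformly in $k$, some $q$ avoids all bad times. Then (15) gives $\|e_k^n\|\le C_J\delta$. This proves A6 b), and Theorem 1 applies. ∎

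*Proof of Theorem 3 ii)* For affine maps $e_k=A^{k-t}e_t$, and the Jordan form gives (14) with $d=l$. The characteristic polynomial of $A^q$ has its roots in the closed unit disk, so its coefficients are bounded by $2^l$ for every $q$. The remainder of $X^{J+l-1}$ modulo this monic polynomial therefore has coefficients bounded in terms of $J$ and $l$. By the Cayley–Hamilton theorem, $e_k$ is a combination of $e_{k-Jq},\dots,e_{k-(J+l-1)q}$ with these coefficients. This is (15).

For twist maps take $d=2$. The modulus is preserved along orbits, and
$$|e_k|\le|y-y'|+(k-t)\min\{|y|,|y'|\}\,\big|\Omega(|y|)-\Omega(|y'|)\big| .$$
The last factor vanishes when both moduli are large, so (14) holds.

Let $y_0,y_1$ be the points of the first orbit at times $k-(J+1)q$ and $k-Jq$. Put $u=e^{\mathrm iq\Omega(|y|)}$. Then $y_1=uy_0$, and the point at time $k$ is $u^Jy_1$. With primes for the second orbit,
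$$|y_1'|\,|u-u'|=|uy_0'-y_1'|\le|y_0-y_0'|+|y_1-y_1'| .$$
Since $|e_k|\le|y_1-y_1'|+J|y_1'|\,|u-u'|$, (15) holds with $C_J=2J+1$. ∎

### 5.3 Necessity

In the Gaussian model, each observation plus its observation point equals $Y_k=\theta_k+\epsilon_k$. So the estimates are measurable functions of the $Y_k$ and an independent random seed.

**Lemma 7** *Let $\mathcal J$ be a set of positive integers with $\sum_{j\in\mathcal J}j^{-1/2}=\infty$, and let $K_j$, $j\in\mathcal J$, be disjoint finite sets of times. Let real numbers $\varphi_k$ satisfy*
$$\sum_{k\in K_j}\varphi_k^2\le\log j,\qquad\max_{k\in K_j}\varphi_k=\delta>0 .$$
*Let $\omega=(\omega_j)$ be independent fair bits. Put $\theta_k^0=\omega_j\varphi_k$ on $K_j$ and $\theta_k^0=0$ elsewhere. Suppose that $\theta$ is a measurable function of $\omega$ with $\sum_k(\theta_k-\theta_k^0)^2<\infty$ for every $\omega$. Then in the Gaussian model every algorithm fails almost surely for almost every $\omega$.*

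*Proof* By Kakutani's theorem [21], shifting an i.i.d. standard normal sequence by a square summable sequence gives an equivalent law. Since also $\theta_k-\theta_k^0\to0$, we may assume $\theta=\theta^0$.

Guess $\omega_j$ by comparing the estimate with $\delta/2$ at a time in $K_j$ where $\varphi_k=\delta$. If the algorithm succeeds, only finitely many guesses are wrong.

Given the seed and the whole sequence $Y$, the bits are independent. Guess $j$ is then wrong with probability at least $\varrho_j$, the smaller of the two posterior probabilities of $\omega_j$. The variable $\varrho_j$ depends only on $(Y_k)_{k\in K_j}$, so the $\varrho_j$ are independent. Its mean is the Bayes error for two normal means at distance at most $\sqrt{\log j}$. Hence for large $j$,
$$E\varrho_j\ge\Pr\{\mathcal N(0,1)>\tfrac12\sqrt{\log j}\}\ge j^{-1/2}.$$
As the $\varrho_j$ are independent and bounded, $\sum\varrho_j=\infty$ almost surely. The second Borel–Cantelli lemma, applied conditionally, gives infinitely many wrong guesses almost surely. ∎

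*Proof of Theorem 2 ii)* Choose $c>0$ with $\gamma_k\log k\ge4c$ for infinitely many $k$. Put
$$\lambda_j=\frac c{\log j},\qquad \Pi_j=(1+\lambda_j)^{2j+1},\qquad K_j=\{j^2+1,\dots,(j+1)^2\}.$$
The numbers $\Pi_j$ grow faster than any power of $j$. Choose $\delta\in(0,1/2]$ with $\delta^2(1+1/c)\le1$. Then choose $j_0\ge3$ so that $j\lambda_j\ge\delta$ and $\Pi_j\ge3$ for $j\ge j_0$. For such $j$,
$$\delta^2(1+1/\lambda_j)\le\log j. \tag{21}$$

Let $\mathcal J=\{j\ge j_0:\gamma_{(j+1)^2}\ge\lambda_j\}$. If $k$ is large and $\gamma_k\log k\ge4c$, then $\mathcal J$ contains every integer $j\in[\sqrt k/2,\sqrt k-1]$, because $(j+1)^2\le k\le j^4$. Hence $\sum_{j\in\mathcal J}j^{-1/2}=\infty$. Also $\lambda_j\le\gamma_k$ whenever $j\in\mathcal J$ and $k\le(j+1)^2$.

*The case $g_k(x)=x$.* Take $\varphi_k=(\delta-\lambda_j|k-j^2-j|)_+$ on $K_j$, and $\theta=\theta^0$. The formula for $\varphi_k$ vanishes at $k=j^2$ and $k=(j+1)^2$, so $|\theta_{k+1}-\theta_k|\le\gamma_k$ for all $k$. By (21), Lemma 7 applies.

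*The case $\xi_k\equiv0$.* Let $\langle x\rangle$ be the distance from $x$ to $\delta\mathbb Z$. Define
$$g_k(x)=\begin{cases}(1+\lambda_j)\langle x\rangle,&k=j^2,\ j\in\mathcal J,\\(1+\lambda_j)x,&j^2<k<(j+1)^2,\ j\in\mathcal J,\\ \langle x\rangle,&\text{otherwise.}\end{cases}$$
These maps satisfy (13). Let $j'$ denote the successor of $j$ in $\mathcal J$, and put
$$D_j=\delta\sum_{i\in\mathcal J,\ i\ge j}\omega_i\prod_{t\in\mathcal J,\ j\le t\le i}\Pi_t^{-1}.$$
Then $0\le D_j\le3\delta/(2\Pi_j)\le\delta/2$ and $\Pi_jD_j=\delta\omega_j+D_{j'}$.

Start from $\theta_1=D_{\min\mathcal J}$. By induction over $j\in\mathcal J$, we have $\langle\theta_{j^2}\rangle=D_j$ and
$$\theta_k=(\delta\omega_j+D_{j'})(1+\lambda_j)^{k-(j+1)^2}\quad(k\in K_j),\qquad\theta_k=D_{j'}\quad\big((j+1)^2<k\le j'^2\big).$$
In particular the orbit is bounded.

Take $\varphi_k=\delta(1+\lambda_j)^{k-(j+1)^2}$ on $K_j$. By (21), $\sum_{k\in K_j}\varphi_k^2\le\log j$. Moreover
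$$\sum_k(\theta_k-\theta_k^0)^2\le\sum_{j\in\mathcal J}j^2D_j^2<\infty .$$
So Lemma 7 applies again. ∎

*Proof of Theorem 3 iii)* Let $\theta_1$ be standard normal. Given $Y_1,\dots,Y_k$, the root $\theta_k$ is normal with covariance
$$\Sigma_k=A^{k-1}\Gamma_k^{-1}(A^{k-1})^T,\qquad\Gamma_k=I+\sum_{i=0}^{k-1}(A^i)^TA^i .$$
Let $y$ be a complex unit eigenvector of $A$ whose eigenvalue $\lambda$ has $|\lambda|>1$. Then
$$\|\Sigma_k\|=\|A^{k-1}\Gamma_k^{-1/2}\|^2\ge\frac{\|A^{k-1}y\|^2}{\bar y^T\Gamma_ky}=\frac{|\lambda|^{2k-2}}{1+\sum_{i=0}^{k-1}|\lambda|^{2i}},$$
which is bounded away from zero. So for every $k$ and $\delta>0$, the error of any estimate of $\theta_k$ is at most $\delta$ with probability at most $C\delta$. By Fatou's lemma the error converges to zero with probability zero. Fubini's theorem completes the proof. ∎

## 6 Application to target tracking

The target in Section 6 of [13] moves in the plane with nearly constant velocity:
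$$\theta_{k+1}=A\theta_k+\xi_{k+1},\qquad A=I_2\otimes\begin{pmatrix}1&\Delta\\0&1\end{pmatrix},\qquad\Delta>0. \tag{22}$$
The dynamic noise is $O(k^{-2})$. Each of 20 sensors observes one coordinate of $\theta_k-x$ in white Gaussian noise, which we take to be independent of $\{\xi_k\}$. There are five sensors for each coordinate. Condition (1) fails here, because $A\ne I$.

For this model $f_k(\theta_k+e)=-e/4$ and $F_k(\theta_k+e)\le\|e\|$. So A2(II) holds with $v(e)=\|e\|^2$, $P=I$, $R_0=1$ and $c_0=1/8$, and A3 holds as well. By Theorem 3, all sensors track position and velocity with error tending to zero almost surely, over any network satisfying A4.

The next result explains why a different algorithm and a condition at infinity were needed.

**Proposition 1** *Consider (22) with $\xi_k\equiv0$, $N=1$ and i.i.d. standard normal noise.*

*i) Let $f_k(x)=\theta_k-x$, and let $a_k>0$, $a_k\to0$, $\sum a_k=\infty$. The algorithm of [13] reduces, once truncations cease, to*
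$$x_{k+1}=Ax_k+a_k\big(f_{k+1}(Ax_k)+\epsilon_{k+1}\big).$$
*This recursion fails almost surely when started at any fixed time $k_0$ from a state determined by the past.*

*ii) Let $f_k(x)=(\theta_k-x)\exp(-\|x-\theta_k\|^2)$, which satisfies (10) and A3. Then every algorithm fails with positive probability for some $\theta_1$.*

*Proof* i) The error satisfies $e_{k+1}=(1-a_k)Ae_k+a_k\epsilon_{k+1}$. Put $c_{k,j}=a_j\prod_{i=j+1}^k(1-a_i)$, so that $\sum_{j=k_0}^kc_{k,j}\to1$. Given the past at time $k_0$, the first coordinate of $e_{k+1}$ is normal. By the Cauchy–Schwarz inequality, its variance satisfies
$$\sum_{j=k_0}^kc_{k,j}^2\big(1+\Delta^2(k-j)^2\big)\ge\frac{\big(\sum_jc_{k,j}\big)^2}{\sum_{i\ge0}(1+\Delta^2i^2)^{-1}} .$$
The right side has a positive limit, and we conclude as in Theorem 3 iii).

ii) Let $\theta_1$ be standard normal. Let $\mathbb P$ be the joint law of $\theta_1$, the seed and the observations. Let $\mathbb P_0$ be the corresponding law when the observations are pure noise. Under $\mathbb P_0$, the observation points $x_k'$ and the estimates $x_k$ are independent of $\theta_1$. The position of the target at time $k$ has a planar density bounded by $Ck^{-2}$. Hence
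$$E_0\|f_k(x_k')\|^2\le Ck^{-2},\qquad\mathbb P_0(\|x_k-\theta_k\|\le1)\le Ck^{-2}.$$
The second bound shows that the algorithm fails $\mathbb P_0$-almost surely. By the chain rule, the relative entropy of $\mathbb P_0$ with respect to $\mathbb P$ is $\frac12\sum_kE_0\|f_k(x_k')\|^2<\infty$. So $\mathbb P_0\ll\mathbb P$, and failure has positive $\mathbb P$-probability. ∎

## 7 Conclusion

Exact distributed tracking of a moving root needs neither a balanced network nor a dynamics close to a translation. Under the stated conditions on the functions and the network, and for sub-Gaussian noise, we located the limit of what can be guaranteed in two cases. For the Lipschitz class (13), with roots at bounded distance from a known path, the limit is $\gamma_k\log k\to0$. For affine dynamics with polynomially decaying dynamic noise, it is spectral radius one.

We have proved no rate of convergence. It also remains open whether the same limits can be reached with bounded memory and messages of fixed size.

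## 8 Notations

| Symbol | Meaning |
|---|---|
| $g_{k,t}$ | Composition of the maps from time $t$ to time $k$ |
| $x_k^*$, $z_k$ | Reference path and predicted path |
| $F_k(x)$ | Largest norm of a local function at $x$ |
| $E_n$, $T_n$, $L_n$ | Epoch $n$, its length and its number of rounds |
| $I_s$, $b_s$, $\alpha_k$ | Observation interval of round $s$, its length and its weights |
| $\mathcal Y_n$, $\mathcal H_n$ | Grid and set of tests in epoch $n$ |
| $\zeta_{h,k}$, $\mu_h$, $p_h$ | Center, rate and weight of test $h$ |
| $\sigma$, $M_\sigma$ | Truncation number and radius |
| $\chi_k$, $\beta_s$ | Indicator of a boundary minimizer and its weighted sum over a round |
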